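# Prescribed-Time Fully Distributed Nash Equilibrium Seeking Without Strong Monotonicity

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the prescribed-time Nash equilibrium (NE) seeking algorithm of Feng and Hu, whose edge gains integrate the squared disagreement between neighbors. The algorithm never uses the strong monotonicity constant of the game, and we ask whether it needs one to exist. We assume a globally Lipschitz pseudo-gradient and an undirected graph that may switch but is connected at every instant. We prove that the unmodified algorithm reaches the NE at the prescribed time in every strictly monotone coercive game, for all initial data and all adaptation rates. The gains may diverge while it does so.

Three further results complete the answer: 1) strict monotonicity can be replaced by global asymptotic stability of full-information gradient play; 2) coercivity cannot be dropped, and on every fixed connected graph the worst-case restoring force needed at infinity has order $\iota^2/\sqrt\gamma$, where $\iota$ is the Lipschitz constant and $\gamma$ is the scale of the adaptation rates; and 3) under local growth of order $p>2$ at the NE, a convergent solution has root-mean-square error $O(s^{-1/(3p-4)})$ and gains $O(s^{(p-2)/(3p-4)})$ in the transformed time $s$. Both exponents are attained on every fixed connected graph.

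**Index Terms:** Noncooperative game, NE seeking, adaptive gains, prescribed-time convergence, coercivity.

## I. Introduction

In distributed NE seeking, each player descends its own cost while estimating the other players' actions over a network. Constant-gain designs [2], [3] work when consensus is fast relative to gradient play, and the required ratio depends on the graph and the game. Feng and Hu [1] let each edge learn its own gain, and they rescale time so that the NE is reached at a deadline chosen by the user.

*Related literature:* Other adaptive gains for NE seeking were developed by De Persis and Grammatico [4], Ye and Hu [5], and Bianchi and Grammatico [6]. Switching among connected graphs is treated in [5]. These works, [1], and the recent prescribed-time design [7] assume strong monotonicity. Strictly monotone games on compact sets can be solved with diminishing step sizes [8], [9], which impose an unbounded consensus-to-gradient ratio in advance. They are also covered in [3] when the extended pseudo-gradient is monotone. Gadjov and Pavel [10] treat hypomonotone, inverse Lipschitz games using modified dynamics and a constant gain computed from global data. They list adaptive gains as future work.

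*Research gap:* The analyses in [1], [4]–[6] compare each adaptive gain with a large stabilizing constant. Without strong monotonicity there may be no such constant, as Section V-C shows. ***It is therefore natural to ask whether the adaptive law succeeds where large constant gains fail.*** Moreover, the law learns from the disagreement, which vanishes as the players converge. ***If an unbounded gain is needed, one should also determine how quickly the law can learn it.*** To our knowledge, neither question has been answered.

The contributions are as follows.

- We prove that the law inherits convergence from full-information gradient play in all Lipschitz coercive games, on graphs that are always connected (Theorem 1). A second criterion uses input-to-state stability (Theorem 2).
- We show that the gains follow the cube root of the accumulated squared residual (Proposition 1). Under local growth of order $p$, this gives rates for the error and the gains (Theorem 3).
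- On every fixed connected graph, we construct games showing that the threshold in Theorem 1 has the correct order and that the rate exponents are exact (Theorems 4 and 5).

Cube-root gain growth is known for a disturbed scalar high-gain controller [11, Sec. 1.1.1]. Our proofs also use the ideas of nonlinear small-gain arguments [12], converging inputs [13], and Chetaev functions [14].

Sections II and III give the preliminaries and the problem. Section IV proves convergence and rates, Section V gives the examples, and Section VI concludes.

## II. Preliminaries

### A. Notation

Norms are Euclidean, $v_+=\max\{v,0\}$, and $\mathbb 1$ denotes an indicator. The letters $c,C$ denote positive constants that may change between occurrences. We write $A\asymp B$ for $cB\le A\le CB$. Differential relations hold almost everywhere.

### B. Monotonicity and Stability

A map $F$ is *monotone* if $(x-y)^T(F(x)-F(y))\ge0$ for all $x,y$, and *strictly monotone* if the inequality is strict for $x\ne y$. Given a zero $x^*$ of $F$, define the *margin at infinity*

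$$h=\liminf_{\|x\|\to\infty}\frac{(x-x^*)^TF(x)}{\|x-x^*\|}.\tag{1}$$

The map is *coercive* if $h=\infty$. Strongly monotone maps are strictly monotone and coercive.

The system $y'=-F(y)+d$ is *input-to-state stable* (ISS) with gain $\rho$ if

$$\|y(s)-x^*\|\le\omega(\|y(0)-x^*\|,s)+\rho(\|d\|_\infty)$$

for some $\omega$ of class $\mathcal{KL}$, with $\rho$ of class $\mathcal K$ [14].

### C. Graph Theory

The players $\mathcal V=\{1,\dots,N\}$, $N\ge2$, communicate over a set $\mathcal E$ of undirected edges with measurable weights $a_e(t)\in[0,\bar a]$. The graph is *fixed* if all weights are positive constants.

**Assumption 1.** At every time, the second smallest eigenvalue of the weighted Laplacian is at least $\lambda>0$.

This allows arbitrary switching among finitely many connected graphs.

## III. Problem Formulation

### A. Noncooperative Game over Networks

Player $i$ chooses $x_i\in\mathbb R^{n_i}$ and has cost $J_i(x)$, where $x\in\mathbb R^n$ is the action profile. An NE is a profile at which no player can lower its cost unilaterally. Let $F_i=\nabla_iJ_i$ and $F=\operatorname{col}(F_1,\dots,F_N)$.

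**Assumption 2.** Each $J_i$ is $\mathcal C^1$ and convex in $x_i$, the map $F$ is $\iota$-Lipschitz with $\iota>0$, and an NE $x^*$ exists.

Thus $F(x^*)=0$. By *gradient play* we mean the full-information system $y'=-F(y)$.

### B. Main Objective

Player $i$ keeps an estimate $\mathbf x^i\in\mathbb R^n$, whose $i$th block $x^i_i=\mathcal R_i\mathbf x^i$ is its action. For $t\in[0,T)$, the algorithm of [1] is

$$\begin{aligned}
\dot{\mathbf x}^i&=-\theta(t)\Big[\mathcal R_i^TF_i(\mathbf x^i)+\sum_j\kappa_{ij}a_{ij}(\mathbf x^i-\mathbf x^j)\Big],\\
\dot\kappa_{ij}&=\theta(t)\gamma_{ij}a_{ij}\|\mathbf x^i-\mathbf x^j\|^2,\qquad \theta(t)=\theta_0+\frac1{T-t}.
\end{aligned}\tag{2}$$

Here $\theta_0\ge0$, and each edge $e=\{i,j\}$ has a rate $\gamma_e>0$ and an initial gain $\kappa_e(0)\ge0$. The graph data and the rates together are called the *network data*. Put $\mathbf x=\operatorname{col}(\mathbf x^i)$ and $\mathbf x^*=1_N\otimes x^*$.

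**Problem 1.** Without assuming strong monotonicity or changing (2), find conditions under which $\mathbf x(t)\to\mathbf x^*$ as $t\to T$. Determine the resulting error decay and gain growth.

## IV. NE Seeking Without Strong Monotonicity

### A. Prescribed-Time Convergence

As in [1], we pass to an infinite horizon. The variable

$$s=\theta_0t+\ln\frac{T}{T-t}\tag{3}$$

removes $\theta$ from (2). From now on, signals are functions of $s$, and a prime denotes $d/ds$.

Let $f=\operatorname{col}(F_i(\mathbf x^i))$. Since $\|f\|\le\iota\|\mathbf x-\mathbf x^*\|$ and the consensus term is dissipative, $\|\mathbf x-\mathbf x^*\|$ grows at most exponentially. Hence solutions exist for all $s\ge0$. Define

$$\bar x=\frac1N\sum_i\mathbf x^i,\quad z^i=\mathbf x^i-\bar x,\quad r=\|\bar x-x^*\|,\quad K=\sum_e\kappa_e,\quad \Gamma=\sum_e\frac1{\gamma_e}.$$

Let $z=\operatorname{col}(z^i)$, and let $\Delta_e$ be the difference of the estimates across $e$. Let $\ell(s)$ be the algebraic connectivity for the weights $a_e\kappa_e$. Then

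$$N\bar x'=-f,\qquad\|f-F(\bar x)\|\le\iota\|z\|,\tag{4}$$

$$\tfrac12(\|z\|^2)'=-\sum_i(z^i_i)^Tf_i-\mathcal D,\qquad \mathcal D=\sum_ea_e\kappa_e\|\Delta_e\|^2\ge\ell\|z\|^2,\tag{5}$$

$$\sum_ea_e\|\Delta_e\|^2\ge\lambda\|z\|^2,\qquad c\|z\|^2\le K'\le C\|z\|^2.\tag{6}$$

The first lemma bounds the large values of the disagreement, uniformly in the length of the time interval.

**Lemma 1.** Suppose that Assumptions 1 and 2 hold. Let $\Phi,H>0$, and suppose that $\|F(\bar x)\|\le\Phi$ on $[0,s_1)$, where $s_1\le\infty$. Then

$$\int_0^{s_1}\|z\|\,\mathbb 1_{\{\|z\|>H\}}\,ds\le B(\Phi,H):=\frac1{2\Phi}\Big[\|z(0)\|^2+\frac{\Gamma}{\lambda^2}\Big(\iota+\frac{2\Phi}H\Big)^2\Big].\tag{7}$$

If $s_1=\infty$, then $z\to0$.

*Proof.* Set $P=(\iota+2\Phi/H)/\lambda$ and

$$U=\sum_e\frac{(P-\kappa_e)_+^2}{2\gamma_e}.$$

The function $U$ is nonincreasing and lies in $[0,\Gamma P^2/2]$. Since $\kappa_e+(P-\kappa_e)_+\ge P$, relations (4)–(6) give

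$$\big(\tfrac12\|z\|^2+U\big)'\le\Phi\|z\|+(\iota-P\lambda)\|z\|^2=\Phi\|z\|\Big(1-\frac{2\|z\|}H\Big).$$

Therefore $Y=\frac12(\|z\|^2-H^2)_++U$ satisfies $Y'\le-\Phi\|z\|\mathbb 1_{\{\|z\|>H\}}$. Integration proves (7).

If $s_1=\infty$, both $Y$ and $U$ converge, so $(\|z\|^2-H^2)_+$ converges. By (7), its limit is zero. This holds for every $H>0$. ∎

Splitting the error in (4) according to whether $\|z\|\le H$, we obtain, under the hypotheses of Lemma 1,

$$N\bar x'=-F(\bar x)+d_1+d_2,\qquad\|d_1\|\le\iota H,\qquad\int_0^{s_1}\|d_2\|\le\iota B(\Phi,H).\tag{8}$$

Define

$$h_0=\frac{\iota^2}{\lambda}\sqrt{\frac{2\Gamma}{N}}.\tag{9}$$

For fixed $H$, formula (7) gives

$$\lim_{R\to\infty}\frac{\iota B(\iota R,H)}{NR}=\Big(\frac{h_0}{\iota H}\Big)^2.\tag{10}$$

**Theorem 1.** Suppose that Assumptions 1 and 2 hold and that $h>h_0$. Then every solution of (2) has the following properties.

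1. The estimates are bounded, $z\to0$, and the set of limit points of $\bar x$ is invariant under gradient play.
2. If $x^*$ is globally asymptotically stable for gradient play, then $\mathbf x\to\mathbf x^*$ as $t\to T$.

*Proof.* Choose $H$ with $h_0<\iota H<h$. Choose $R_0>r(0)$ such that $(x-x^*)^TF(x)\ge\iota H\|x-x^*\|$ whenever $\|x-x^*\|\ge R_0$.

Suppose that $r$ first reaches a value $R>R_0$ at time $s_1$. Then (8) holds with $\Phi=\iota R$, and $Nr'\le\|d_2\|$ whenever $r\ge R_0$. Integrating from the last time at which $r=R_0$ gives

$$R\le R_0+\frac\iota NB(\iota R,H).\tag{11}$$

By (10), this is impossible for large $R$. Thus $\bar x$ is bounded, and Lemma 1 gives $z\to0$.

The rest is the converging-input argument of [13]. Let $\Omega$ be the compact set of limit points of $\bar x$, and let $\varphi_u$ be the flow of gradient play. If $s_m\to\infty$ and $\bar x(s_m)\to y$, then (4) and Gronwall's inequality give $\bar x(s_m+Nu)\to\varphi_u(y)$ for every real $u$. Hence $\varphi_u(\Omega)=\Omega$. A globally asymptotically stable equilibrium attracts compact sets uniformly, so in case 2 we have $\Omega=\{x^*\}$. ∎

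**Corollary 1.** Suppose that Assumptions 1 and 2 hold and that $F$ is strictly monotone. If $F$ is coercive, then (2) reaches the NE at time $T$ for all initial data and all rates $\gamma_e>0$. Without coercivity, the same holds whenever all rates are sufficiently large.

*Proof.* The Lyapunov function $\|y-x^*\|^2$ shows that gradient play is globally asymptotically stable. Monotonicity along rays gives

$$h\ge\min_{\|v\|=1}v^TF(x^*+v)>0.$$

Finally, $h_0$ is finite and tends to zero as $\min_e\gamma_e\to\infty$. ∎

The margin (1) can also be replaced by a robustness property of gradient play.

**Theorem 2.** Suppose that Assumptions 1 and 2 hold and that $y'=-F(y)+d$ is ISS with gain $\rho$. If either $F$ is monotone or $\rho(v)=o(v^3)$ as $v\to\infty$, then every solution of (2) satisfies $\mathbf x\to\mathbf x^*$ as $t\to T$.

*Proof.* ISS implies global asymptotic stability. By the preceding proof, it suffices to bound $r$. Suppose again that $r$ first reaches $R$ at time $s_1$, and use (8) with $\Phi=\iota R$.

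If $F$ is monotone, fix $H>h_0/\iota$. Let $Ny'=-F(y)+d_1$, with $y(0)=\bar x(0)$. Monotonicity gives $\|\bar x-y\|\le N^{-1}\int\|d_2\|$. Thus (11) holds with $R_0=\omega(r(0),0)+\rho(\iota H)$, and $R$ is bounded.

In the second case, take $H=R^{1/3}$, so that $B(\iota R,H)=O(R^{1/3})$. Set $y(s)=\bar x(s)-N^{-1}\int_0^sd_2$. On $[0,s_1]$ we have $\|\bar x-y\|=O(R^{1/3})$ and

$$Ny'=-F(y)+\big[d_1+F(y)-F(\bar x)\big].$$

The bracket is also $O(R^{1/3})$. Hence

$$R\le\omega(r(0),0)+\rho(CR^{1/3})+CR^{1/3}=o(R),$$

which again bounds $R$. ∎

**Remark 1.** Stable linear systems have linear ISS gains. Theorem 2 therefore covers every quadratic game satisfying Assumption 2 whose gradient play is asymptotically stable, whether or not the game is monotone.

### B. Growth of the Adaptive Gains

We next relate the gains to the residual $F(\bar x)$. Put

$$\begin{gathered}
b=1+K(0)+\|z(0)\|+\|F(\bar x(0))\|,\\
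I(s)=\int_0^s\|F(\bar x)\|^2,\qquad M=(b^3+I)^{1/3}.
\end{gathered}\tag{12}$$

**Proposition 1.** Under Assumptions 1 and 2, every solution satisfies

$$K+\|z\|\le CM,\qquad M\le C(b+K).$$

On a fixed graph, also $M\le C(b+\ell)$. The constants depend only on $\iota$ and the network data. In particular, the gains are bounded if and only if $F(\bar x)$ is square integrable in $s$.

*Proof.* By (4) and (5),

$$\Big(\tfrac12\|z\|^2+\sum_e\frac{\kappa_e^2}{2\gamma_e}\Big)'\le\|z\|\|F(\bar x)\|+\iota\|z\|^2.$$

By (6), $\int_0^s\|z\|^2\le CK$. The Cauchy–Schwarz and Young inequalities, with $M\ge b\ge1$, give

$$\|z\|^2+K^2\le C\big(b^2+\sqrt{IK}+K\big)\le\tfrac12K^2+CM^2.$$

This proves the first bound.

For the reverse bound, fix a nonempty proper subset $\mathcal A\subset\mathcal V$, and let $\zeta=\sum_{i\in\mathcal A}z^i$. Summing the dynamics over $\mathcal A$ yields

$$\zeta'=-\Theta f-q.$$

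Here $q$ is the signed sum of $a_e\kappa_e\Delta_e$ over the edges leaving $\mathcal A$. The matrix $\Theta$ is block diagonal, and its $j$th block is $\mathbb 1_{\{j\in\mathcal A\}}-|\mathcal A|/N$ times the identity. Thus $\|\Theta^{-1}\|\le N$. If $\kappa_{\mathcal A}$ is the largest gain on these edges at time $s$, then

$$\int_0^s\|q\|^2\le C\sum_{e\text{ leaving }\mathcal A}\int_0^s\kappa_e^2\kappa_e'\le C\kappa_{\mathcal A}^3.$$

Write $G=F(\bar x)$. By (4), $\|G'\|\le C(\|G\|+\|z\|)$, and therefore $\|G\|^2\le b^2+C(I+K)\le CM^3$. Substituting $f=-\Theta^{-1}(\zeta'+q)$ and integrating by parts gives

$$I=-\big[G^T\Theta^{-1}\zeta\big]_0^s+\int_0^s\Big((G')^T\Theta^{-1}\zeta+G^T(G-f)\Big)-\int_0^sG^T\Theta^{-1}q.$$

The three terms are bounded by $CM^{5/2}$, $CM^2$ and $CM^{3/2}\kappa_{\mathcal A}^{3/2}$, respectively. Hence

$$M^3\le b^3+CM^{5/2}+CM^{3/2}\kappa_{\mathcal A}^{3/2},$$

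which implies $M\le C(b+\kappa_{\mathcal A})\le C(b+K)$.

Finally, let $\kappa_*=\min_{\mathcal A}\kappa_{\mathcal A}$. The edges with gain at least $\kappa_*$ meet every cut, so they form a connected spanning subgraph. On a fixed graph this gives $\ell\ge c\kappa_*$, and the last bound follows. ∎

### C. Convergence Rates

We say that $F$ has *growth of order* $p\ge2$ if, for some $\varepsilon>0$,

$$(x-x^*)^TF(x)\ge\varepsilon\|x-x^*\|^p\quad\text{for all $x$ near }x^*.\tag{13}$$

**Theorem 3.** Suppose that Assumptions 1 and 2 and (13) hold. Consider a solution with $\mathbf x\to\mathbf x^*$, such as those provided by Theorems 1 and 2. The following bounds hold with constants that may depend on the solution.

1. For $s\ge1$,
$$K(s)\le Cs^{\frac{p-2}{3p-4}},\qquad\Big(\frac1s\int_0^s\|\mathbf x-\mathbf x^*\|^2\Big)^{1/2}\le Cs^{-\frac1{3p-4}}.$$
2. If $p>2$ and the graph is fixed, then $K\|\mathbf x-\mathbf x^*\|^{p-2}\le C$ at all times.

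*Proof.* For large $s$, (4) and (13) give

$$\frac Np(r^p)'\le-\varepsilon r^{2p-2}+\iota r^{p-1}\|z\|\le-\frac\varepsilon2r^{2p-2}+\frac{\iota^2}{2\varepsilon}\|z\|^2.$$

By (6) and Proposition 1, $\int_0^sr^{2p-2}\le CM$. Hölder's inequality now yields, for $s\ge1$,

$$M^3\le b^3+\iota^2\int_0^sr^2\le Cs^{\frac{p-2}{p-1}}M^{\frac1{p-1}}.$$

Consequently $M\le Cs^{(p-2)/(3p-4)}$ and $\int_0^sr^2\le Cs^{1-2/(3p-4)}$. Part 1 follows from $\|\mathbf x-\mathbf x^*\|^2=Nr^2+\|z\|^2$ and $K+\int_0^s\|z\|^2\le CM$.

Part 2 is immediate if $K$ is bounded. Otherwise $M\to\infty$, and Proposition 1 gives $\ell\ge cM$ for large $s$. Let $V=\|\mathbf x-\mathbf x^*\|^2$, which is positive because the solution is not stationary. For large $s$ we have $V\le1$ and $\ell\ge2(\iota+1)$, so

$$\begin{aligned}
\tfrac12V'&\le-\varepsilon r^p+2\iota r\|z\|-(\ell-\iota)\|z\|^2\\
&\le-\varepsilon r^p-\|z\|^2+2\iota^2r^2/\ell\ \le\ -cV^{p/2}+CV/M.
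\end{aligned}$$

Also $M'=\|F(\bar x)\|^2/(3M^2)\le C$. Thus $Z=MV^{(p-2)/2}$ satisfies $(\ln Z)'\le(C-cZ)/M$, and $Z$ is bounded. ∎

**Remark 2.** For $p=2$ the gains are bounded, as in [1], although (13) is only a local condition. For $p>2$ they may diverge at $T$. The NE can then be maintained after $T$ by resetting them to any finite nonnegative values. We do not claim that the velocities in (2) are bounded, and we do not treat graphs that are only jointly connected.

## V. Examples Showing Sharpness

Throughout this section, the graph is an arbitrary fixed connected graph.

### A. A Game in Which Consensus Supplies Energy

Let $x_i\in\mathbb R^2$, let $Q$ be the rotation by $\pi/2$, and put $m(x)=N^{-1}\sum_jx_j$. Consider

$$J_i(x)=\phi(x_i)+x_i^TQ\sum_{j\ne i}x_j+\frac\beta2\sum_j\|x_j-m(x)\|^2,\qquad0<\beta\le1.\tag{14}$$

Call $\phi$ *admissible* if it is $\mathcal C^2$ and strictly convex, with $\nabla\phi(0)=0$ and $\|\nabla^2\phi\|\le1$. Identifying scalars with multiples of the identity, we have

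$$F_i(x)=\nabla\phi(x_i)+(\beta-Q)x_i+(NQ-\beta)m(x).$$

The terms containing $Q$ form a skew-symmetric map of norm $N-1$. Hence $F$ is strictly monotone and $(N+1)$-Lipschitz, and $x^*=0$.

Along a solution, define

$$\mu=m(\bar x),\quad w_i=\bar x_i-\mu,\quad\tau=\sum_iz^i_i,\quad g_i=\nabla\phi(x^i_i),\quad\xi^2=\|w\|^2+\|z\|^2,$$

where $w$ and $g$ denote the stacked vectors. Note that $\|\mathbf x\|^2=N^2\|\mu\|^2+N\|w\|^2+\|z\|^2$. We use the Chetaev function

$$W=\frac{N^2(N-1)}2\|\mu\|^2-\frac N2\|w\|^2-\frac12\|z\|^2-\frac\beta K(Q\mu)^T\tau.\tag{15}$$

For $K\ge2$, its last term has absolute value at most $(N\|\mu\|^2+\|z\|^2)/4$. Therefore

$$\|\mu\|^2-C\xi^2\le W\le C\|\mu\|^2-\tfrac14\xi^2.\tag{16}$$

Let $\mathcal U_k$ be the open set of initial data with $\|\mathbf x(0)\|<k$ and $k<\kappa_e(0)<2k$ for all $e$.

**Lemma 2.** There exist $\beta\in(0,1]$, $k_0\ge2$ and $C_1$, depending only on the network data, with the following property. For every admissible $\phi$ and every $k\ge k_0$, solutions starting in $\mathcal U_k$ satisfy

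$$W'\ge\frac\beta2\Big(\frac{\|\mu\|^2}K+\xi^2\Big)-C_1\|\mathbf x\|\|g\|.\tag{17}$$

The same inequality holds for all initial estimates if every gain is instead frozen at $k$.

*Proof.* On $\mathcal U_k$, with $k\ge2$, we have $b\le Ck$ and $\lambda k\le\ell\le CK$. Proposition 1 and (6) give

$$\ell\asymp K\asymp M,\qquad0\le K'\le C\|z\|^2\le CK^2.\tag{18}$$

The constants do not depend on $\beta$, $\phi$ or $k$. Below we use only $\ell\ge cK$ and $0\le K'\le CK^2$, which also hold for frozen gains.

The gradients are

$$f_i=g_i+(N-1)Q\mu+(\beta-Q)(w_i+z^i_i)+(NQ-\beta)m(z^i).$$

Since $\sum_iw_i=0$ and $\sum_iz^i=0$,

$$N^2\mu'=-\sum_if_i=-N(N-1)Q\mu-(\beta-Q)\tau-\sum_ig_i.$$

Using $Q^T=-Q$, (4) and (5), we find

$$\begin{aligned}
\tfrac{N^2}2(\|\mu\|^2)'&=-(Q\mu)^T\tau-\beta\mu^T\tau+O(\|\mu\|\|g\|),\\
\tfrac12(\|z\|^2)'&=-(N-1)(Q\mu)^T\tau-\mathcal D+O\big(\|z\|(\|w\|+\|z\|+\|g\|)\big),\\
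\tfrac N2(\|w\|^2)'&=-\beta\|w\|^2+O\big(\|w\|(\|z\|+\|g\|)\big).
\end{aligned}$$

In the derivative of the first three terms of (15), the multiples of $(Q\mu)^T\tau$ cancel. The consensus dissipation $\mathcal D$ remains with a positive sign.

For the last term of (15), we have $\mu'=O(\|\mu\|+\|z\|+\|g\|)$ and

$$\tau'=-\Big(1-\frac1N\Big)\sum_if_i+O(K\|z\|)=-(N-1)^2Q\mu+O(K\|z\|+\|g\|).$$

Together with $0\le K'\le CK^2$, these give

$$\Big(-\frac{(Q\mu)^T\tau}K\Big)'\ge\frac{\|\mu\|^2}K-C\big(\|\mu\|\|z\|+\|z\|^2+\|\mathbf x\|\|g\|\big).$$

Thus, with $c_1,C_1$ independent of $\beta$, $\phi$ and $k$,

$$\begin{aligned}
W'\ge{}&\frac\beta K\|\mu\|^2+\beta\|w\|^2+c_1K\|z\|^2\\
&-C_1\big(\beta\|\mu\|\|z\|+\|w\|\|z\|+\|z\|^2+\|\mathbf x\|\|g\|\big).
\end{aligned}$$

Apply Young's inequality to the two mixed terms, using half of each of the first two positive terms. The coefficient of $\|z\|^2$ becomes

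$$\Big(c_1-\frac{\beta C_1^2}2\Big)K-\frac{C_1^2}{2\beta}-C_1.$$

Take $\beta=\min\{1,c_1/C_1^2\}$. Then choose $k_0$ so that this coefficient is at least $\beta/2$ for $K\ge k_0$. ∎

We keep this value of $\beta$ in both examples.

### B. Divergence Without Coercivity

**Theorem 4.** Fix a connected graph and numbers $\hat\gamma_e>0$. There is $c_*>0$ such that, for all $\iota,\gamma>0$, some game with smooth costs has the following properties.

1. Assumption 2 holds, $F$ is strictly monotone, and $h\ge c_*\iota^2/\sqrt\gamma$.
2. With $\gamma_e=\gamma\hat\gamma_e$, algorithm (2) satisfies $\|\bar x\|\to\infty$ as $t\to T$ on a nonempty open set of initial estimates and gains. The initial gains can be taken arbitrarily large.

*Proof.* First take $\iota=N+1$ and $\gamma=1$. In (14), let $\phi(v)=\eta\sqrt{1+\|v\|^2}$ with $0<\eta\le1$. This function is admissible, and $\|g\|\le\eta\sqrt N$. Moreover $x^TF(x)\ge\eta(\|x\|-N)$, so $h\ge\eta$.

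For solutions starting in $\mathcal U_k$ with $k\ge k_0$, relations (12), (17) and (18) give

$$W'\ge c_2\frac{\|\mathbf x\|^2}M-C\eta\|\mathbf x\|,\qquad(M^2)'=\frac{2\|F(\bar x)\|^2}{3M}\le C_2\frac{\|\mathbf x\|^2}M.$$

Since $M(0)=b\le Ck$, we can choose $\alpha>0$, independent of $k$ and $\eta$, with $\alpha C_2\le c_2/2$ and $\alpha M(0)^2<k^2/8$. The condition $W(0)>\alpha M(0)^2$ defines an open subset of $\mathcal U_k$. It is nonempty, because it holds when $w(0)=0$, $z(0)=0$ and $\|\mathbf x(0)\|=k/2$.

While $W>\alpha M^2$, inequality (16) gives $\|\mathbf x\|\ge c\sqrt\alpha\,M$. Hence, for a sufficiently small $\eta$ independent of $k$,

$$W'\ge\frac{c_2}2\frac{\|\mathbf x\|^2}M\ge\alpha(M^2)'.$$

The inequality $W>\alpha M^2$ therefore persists for all time. It follows that $W'\ge c\|\mathbf x\|\ge c\sqrt W$, and so

$$\|\bar x\|\ge\|\mu\|\ge c\sqrt W\ge cs.$$

For general $\iota$ and $\gamma$, set $\nu=\iota/(N+1)$ and $\sigma=\nu/\sqrt\gamma$. The functions $\sigma\mathbf x(\nu s)$ and $\nu\kappa_e(\nu s)$ solve the transformed algorithm for the costs $\nu\sigma^2J_i(x/\sigma)$ and the rates $\gamma\hat\gamma_e$. The new pseudo-gradient is $\iota$-Lipschitz, and its margin is at least

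$$\nu\sigma\eta=\frac{\eta}{(N+1)^2}\,\frac{\iota^2}{\sqrt\gamma}.\qquad∎$$

**Remark 3.** For these rates, the sufficient threshold (9) is also a network-dependent multiple of $\iota^2/\sqrt\gamma$. Its order in $\iota$ and $\gamma$ is thus exact. In particular, no finite lower bound on $h$ guarantees convergence for all adaptation rates, whereas $h=\infty$ does in strictly monotone games. This is a worst-case statement, and an individual noncoercive game may still converge.

### C. Exact Rates at a Degenerate Equilibrium

**Theorem 5.** Fix a connected graph, rates $\gamma_e>0$ and $p>2$. There is a strictly monotone coercive game with $\mathcal C^2$ costs, satisfying Assumption 2 and (13), with the following properties.

1. On a nonempty open set of initial estimates and gains, the solutions of (2) satisfy
$$\|\mathbf x(s)-\mathbf x^*\|\asymp s^{-\frac1{3p-4}},\qquad K(s)\asymp s^{\frac{p-2}{3p-4}}\qquad(s\to\infty).$$
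2. If every gain is instead frozen at any value $k\ge k_0$, then
$$\liminf_{s\to\infty}\|\mathbf x-\mathbf x^*\|\ge ck^{-1/(p-2)}$$
on a nonempty open cone of initial estimates, with $c$ independent of $k$.

*Proof.* In (14), take the radial function $\phi$ with

$$\nabla\phi(v)=\delta\,\frac{\|v\|^{p-2}}{1+\|v\|^{p-2}}\,v.$$

Its Hessian is continuous, is positive definite away from zero, and has norm at most $\delta p$. Thus $\phi$ is admissible for $0<\delta\le1/p$. Also $x^TF(x)\ge c\delta\min\{\|x\|^p,\|x\|^2\}$, which gives coercivity and (13). Corollary 1 and Theorem 3 therefore apply.

Suppose that $W>0$. By (16), $\|\mathbf x\|^2\le C(W+\xi^2)$. Treating the cases $W\ge\xi^2$ and $W<\xi^2$ separately, we get

$$\|\mathbf x\|\|g\|\le\delta\min\{\|\mathbf x\|^p,\|\mathbf x\|^2\}\le C\delta\,(W^{p/2}+\xi^2),$$

with $C$ independent of $\delta$. For small $\delta$, the $\xi^2$ term is absorbed in (17). Since $W\le C\|\mu\|^2$, we obtain

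$$W'\ge c\,\frac WK-CW^{p/2}\qquad\text{whenever }W>0.\tag{19}$$

For frozen gains, $K=|\mathcal E|k$, and $\{W>0\}$ is a nonempty open cone. Scalar comparison in (19) gives $\liminf W\ge ck^{-2/(p-2)}$. Together with (16), this proves part 2.

For part 1, start in $\mathcal U_{k_0}\cap\{W>0\}$, and let constants depend on the solution. Because $K$ is nondecreasing, (19) shows that on $[0,s]$ the function $W$ increases whenever $0<W<cK(s)^{-2/(p-2)}$. Hence

$$W(s)\ge\min\{W(0),\,cK(s)^{-2/(p-2)}\}.$$

By (16),

$$\|\mathbf x\|\ge\|\mu\|\ge cK^{-1/(p-2)}.\tag{20}$$

Since $W>0$, (16) also gives $\|\bar x\|\le C\|\mu\|$, with a constant depending only on $N$. If $\delta$ is chosen small enough, then

$$\sqrt N\,\|F(\bar x)\|\ge\Big\|\sum_iF_i(\bar x)\Big\|\ge N(N-1)\|\mu\|-\delta\sqrt N\|\bar x\|\ge\|\mu\|.$$

By (12), (18) and (20), it follows that $(M^3)'\ge cM^{-2/(p-2)}$. Integration gives $K\asymp M\ge cs^{(p-2)/(3p-4)}$, and part 1 of Theorem 3 supplies the matching upper bound. Finally, (20) and part 2 of Theorem 3 give $\|\mathbf x\|\asymp K^{-1/(p-2)}$. ∎

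**Remark 4.** For $p=4$, full-information gradient play has error $O(s^{-1/2})$. The adaptive solutions above have error of order $s^{-1/8}$ and gains of order $s^{1/4}$, so learning the gains slows convergence considerably. The gains themselves are no larger than needed. At error $\epsilon$ they have order $\epsilon^{-(p-2)}$, which by part 2 is also the order that a frozen gain $k\ge k_0$ requires for that accuracy. The law finds this order without knowing $p$.

## VI. Conclusion

For Lipschitz games on graphs that are always connected, the adaptive algorithm of Feng and Hu does not need strong monotonicity. Coercivity and global asymptotic stability of gradient play suffice for convergence at the prescribed time, with no tuning. Without coercivity, the adaptation rates matter, and the worst-case margin has order $\iota^2/\sqrt\gamma$ on every fixed connected graph. Under growth of order $p>2$, the worst-case exponents of the error and the gains are $1/(3p-4)$ and $(p-2)/(3p-4)$. The best network-dependent constant in (9), and the sharpness of the cubic condition in Theorem 2, remain open.
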